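# Consistency Nearly Matches Sum-of-Squares on Tractable Random Constraint Satisfaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A random CSP model can have exponential resolution complexity and still generate only instances of a polynomial-time problem. In this paper, we ask which tractable constraint languages behave in this way, and how hard their random instances are. We consider fixed finite languages of $k$-ary relations that have no constant solution and lie on the tractable side of the CSP dichotomy theorem. We show that once the ratio of constraints to variables exceeds a constant, one integer read off the language determines, up to polylogarithmic factors, both the level of consistency and the sum-of-squares degree needed to refute a random instance. In particular, the two measures agree up to such factors.

The lower bound comes from an analogue of Haar measure that we construct on every finite idempotent Taylor algebra. For binary constraints, it follows from the upper bound that a non-trivial model with exponential resolution complexity at every constant density has an NP-complete language. This applies to the non-trivial strongly 3-consistent and weakly 4-consistent models of Gao and Culberson.

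## 1. Introduction

Much of the work on random constraint satisfaction problems (CSPs) has been a search for structures that make instances easy, followed by a repair of the model. Flawed variables were found in the classical models (Achlioptas et al., 1997) and removed by building in arc consistency (Gent et al., 2001). Gao and Culberson (2007) showed that easy subproblems survive this repair. They also showed that building in somewhat more consistency gives exponential resolution complexity at every constant density, even for very tight constraints.

Their paper ends with a warning. Linear equations can be hard for resolution and easy for Gaussian elimination, and they saw nothing that kept their models from behaving likewise. Gaussian elimination is only one source of tractability, and all the tractable languages are now known (Bulatov, 2017; Zhuk, 2020). This suggests a broader question. *Which tractable languages generate hard random instances, and how much consistency is needed to refute those instances?*

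Earlier work treats one proof system at a time. Chan and Molloy (2013) characterized the models that are hard for resolution at all constant densities. Chan and Ng (2025) and Conneryd, Ghannane, and Pang (2026) extended such lower bounds to algebraic methods under an additional hypothesis on the constraints. For the sum-of-squares (SoS) hierarchy, Chan, d'Orsi, and Xu (2026), extending Kothari, Mori, O'Donnell, and Witmer (2017), showed that hardness is governed by the existence of $j$-wise independent distributions on the constraints. The criteria for resolution and SoS differ. At large constant density, random 3-coloring needs linear resolution width (Beame et al., 2005) but only constant SoS degree.

For parity equations, narrow derivations and SoS are known to have the same power (Grigoriev, 2001; Schoenebeck, 2008). It is also known that constant levels of consistency and of SoS solve the same languages in the worst case (Thapper & Živný, 2018; Atserias & Ochremiak, 2019), although this does not compare the two on any given distribution.

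We show that the gap seen in 3-coloring occurs only for NP-complete languages. Every non-trivial tractable language has an integer $\tau\ge2$ such that a fixed level of consistency refutes random instances with $Kn^{\tau/2}$ constraints, for a constant $K$. If $\tau\geq 3$ and there are $\Delta n$ constraints, with $\Delta$ between a large constant and that point, then the consistency level and the SoS degree are both $n/\Delta^{2/(\tau-2)}$ up to polylogarithmic factors. Binary languages always have $\tau=2$.

Section 2 defines the models. Section 3 states the results and applies them to the generalized flawless models. The longer proofs, and the results from universal algebra on which they rely, are in the appendix.

## 2. Random Models and Measures of Hardness

A *language* $\Gamma$ is a nonempty set of $k$-ary relations on a finite domain $D$, where $k\ge2$. A relation lists the allowed tuples. We use the following notation:

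1. $n$ and $m$, the numbers of variables and constraints;
2. $\Delta=m/n$, the density;
3. $d=|D|$; and
4. $R_B=R\cap B^k$, the restriction of a relation $R$ to $B\subseteq D$.

The language is *trivial* if some constant tuple $(a,\dots,a)$ lies in all of its relations.

**Definition 2.1. (Random CSP $\mathcal B_{n,m}[\Gamma]$)** *Fix a probability distribution with support $\Gamma$. An instance consists of $m$ independent constraints. Each applies a relation drawn from this distribution to a uniformly random $k$-tuple of distinct variables.*

Constants may depend on $\Gamma$ and the distribution, and w.h.p. means with probability tending to one as $n\to\infty$. For $k=2$ and $m=O(n)$, the constraint graph is simple with probability bounded away from zero. Statements that hold w.h.p. therefore transfer to the randomly oriented graph $G(n,m)$.

**Definition 2.2.** *A language is **Taylor** if all its relations are preserved by a weak near-unanimity operation, that is, an operation $w$ of arity at least two with $w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)$.*

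The problem $\mathrm{CSP}(\Gamma)$ is in P if $\Gamma$ is Taylor, and is NP-complete otherwise (Bulatov, 2017; Zhuk, 2020). By *tractable* we always mean Taylor.

**Definition 2.3.** *A **$W$-consistent family over $B\subseteq D$** on a set $X$ of variables consists of nonempty sets $\mathcal F_U\subseteq B^U$, one for each $U\subseteq X$ with $|U|\le W$, such that*

1. *each member of $\mathcal F_U$ satisfies all constraints whose scopes lie in $U$; and*
2. *$\mathcal F_{U'}$ is the projection of $\mathcal F_U$ whenever $U'\subseteq U$.*

Let $\mathrm{con}(\mathcal I)$ be the least $W$ for which the instance $\mathcal I$ has no such family over $D$ on all its variables. This is the first level at which enforcing strong consistency detects unsatisfiability. Under the usual direct CNF encoding, $\mathcal I$ has a resolution refutation of size $n^{O(\mathrm{con}(\mathcal I))}$, and every refutation has width $\Omega(\mathrm{con}(\mathcal I))$ (see Atserias & Dalmau, 2008).

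Let $\mathrm{sos}(\mathcal I)$ be the least degree at which no SoS pseudo-distribution satisfies all the constraints. The supports of the local marginals of such a pseudo-distribution form a consistent family, so

$$\mathrm{sos}(\mathcal I)=O(\mathrm{con}(\mathcal I)).\tag{1}$$

All measures of complexity are infinite for satisfiable instances.

A language is *$j$-wise independent* if there is one distribution $\mu$ on $D$ such that every $R\in\Gamma$ supports a distribution whose marginal on any $j$ coordinates is $\mu^j$.

**Theorem 2.1** (Chan et al., 2026, Theorem 1.1). *If $\Gamma$ is $j$-wise independent, $j\ge2$, and $\Delta\ge2$, then w.h.p.*
$$\mathrm{sos}(\mathcal B_{n,m}[\Gamma])=\Omega\big(n/(\Delta^{2/(j-1)}\log\Delta)\big).$$

Their statement is for the binomial model. The bound has content only when $m=o(n^{k/2})$. In that range our instance can w.h.p. be coupled inside a binomial instance of twice the density.

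## 3. Consistency, Refutation Complexity, and Tractable Random CSP Models

**Definition 3.1.** *A nonempty $B\subseteq D$ is **$j$-full** if, for every $R\in\Gamma$, the projection of $R_B$ onto any $j$ coordinates is $B^j$. For non-trivial $\Gamma$, let $\tau=\tau(\Gamma)$ be the least $j\ge2$ for which there is no $j$-full set.*

A $k$-full set makes $\Gamma$ trivial, so $2\le\tau\le k$. For example, $k$-XOR has $\tau=k$. We begin with the upper bound.

**Theorem 3.1.** *Let $\Gamma$ be a non-trivial Taylor language and let $\mathcal I=\mathcal B_{n,m}[\Gamma]$. There is a constant $K$ such that*

1. *if $m\ge Kn^{\tau/2}$, then w.h.p. $\mathrm{con}(\mathcal I)\le 2k+2d$; and*
2. *if $k\le\ell\le n$ and $m\ge Kn(n/\ell)^{\tau/2-1}\log n$, then w.h.p. $\mathrm{con}(\mathcal I)\le K\ell\log n$.*

*Proof.* See Appendix A.2. □

A matching lower bound requires turning full projections into independence, with the same marginal in every coordinate of every relation. For cosets in a group, the uniform distribution does this. The next theorem supplies a substitute in general.

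**Theorem 3.2.** *Let $A$ be a finite idempotent algebra with a weak near-unanimity term operation. There is a distribution $\mu$ on $A$ with the following property. Every invariant relation $R\subseteq A^k$, $k\geq 2$, whose binary projections all equal $A^2$ supports a distribution that has marginal $\mu^J$ on every set $J$ of coordinates with $\mathrm{pr}_JR=A^J$.*

*Proof.* See Appendix A.3. □

Together these give the main result.

**Theorem 3.3.** *Let $\Gamma$ be a non-trivial Taylor language and let $\mathcal I=\mathcal B_{n,m}[\Gamma]$. There is a constant $K$ such that the following hold w.h.p.*

1. *If $\Delta\ge Kn^{\tau/2-1}$, then $\mathrm{con}(\mathcal I)$ and $\mathrm{sos}(\mathcal I)$ are $O(1)$.*
2. *If $\tau\ge3$ and $K\le\Delta\le Kn^{\tau/2-1}$, then both lie between*
$$\Omega\!\left(\frac{n}{\Delta^{2/(\tau-2)}\log\Delta}\right)\quad\text{and}\quad O\!\left(\frac{n\log^3n}{\Delta^{2/(\tau-2)}}\right).$$

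*In particular, whenever $\Delta\ge K$, w.h.p. $\mathrm{con}(\mathcal I)=O(\mathrm{sos}(\mathcal I)\log^4n)$.*

*Proof.* Part 1 follows from Theorem 3.1 and (1).

Let $\tau\ge3$. By the reduction in Appendix A.1, there is a $(\tau-1)$-full set $B$ such that the relations $R_B$ are preserved by an idempotent weak near-unanimity operation. Theorem 3.2 shows that $\Gamma$ is $(\tau-1)$-wise independent. Theorem 2.1 and (1) give the lower bounds.

If $\Delta\ge K\log n$, the upper bounds follow from Theorem 3.1 with
$$\ell=\max\{k,\lceil n(K\log n/\Delta)^{2/(\tau-2)}\rceil\}.$$
For smaller $\Delta$ it suffices that $\mathcal I$ is unsatisfiable, since then $\mathrm{con}(\mathcal I)\le n$. Every assignment is constant on at least $n/d$ variables, and so violates a random constraint with probability bounded away from zero. A union bound gives unsatisfiability for $\Delta\ge K$. □

The two underlying proofs use the algebra differently. Theorem 3.1 is proved by induction on the set of available values. If that set has an absorbing subset, a refutation over the subset yields a non-trivial implication between two variables. If it has none, a relation implies a functional dependency or a linear equation, and this again yields such an implication. By symmetry, these implications form an expanding graph. Fixing one variable then shrinks the domains of linearly many others, and the induction applies.

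For Theorem 3.2, we sample a tuple by shrinking its coordinates' domains one step at a time. The steps never get stuck and they commute. Any chosen coordinates may therefore be regarded as sampled first.

### 3.1 Constant Density and the Generalized Flawless Model

**Corollary 3.4.** *For a non-trivial Taylor language, the following are equivalent.*

1. *At every constant density, the resolution complexity is w.h.p. exponential.*
2. *There is a 2-full set.*
3. *The language is pairwise independent.*
4. *At every constant density, the SoS degree is w.h.p. $\Omega(n)$.*

*Consequently, every non-trivial binary language with property 1 is NP-complete.*

*Proof.* If 2 fails, then $\tau=2$, and Theorem 3.1 gives polynomial-size refutations at a constant density. So 1 implies 2. As in the preceding proof, 2 implies 3 and 3 implies 4. Finally, 4 implies 1 by (1) and the size-width relation of Ben-Sasson and Wigderson (2001). A binary language with a 2-full set is trivial. □

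In the model $\mathcal B^{d,t}_{n,m}[\mathcal L]$ of Gao and Culberson (2007), each constraint protects a relation $L\in\mathcal L$ and forbids $t\ge1$ random pairs outside it. They require that no pair $(a,a)$ belong to every $L$, which makes the language non-trivial. They obtain strong 3-consistency by making any two members of $\mathcal L$ compose to $D\times D$, and weak 4-consistency by doing so for any three. For such languages NP-completeness has a direct proof, modelled on the proof of the loop lemma by Barto and Kozik (2012). It uses the terminology of Appendix A.1.

**Theorem 3.5.** *Let $\Gamma$ be a non-trivial binary language. Suppose that for some $q$, every composition of $q$ relations, each a member of $\Gamma$ or the converse of one, equals $D\times D$. Then $\mathrm{CSP}(\Gamma)$ is NP-complete.*

*Proof.* Suppose that $\Gamma$ is Taylor. The hypothesis survives the retraction in Appendix A.1, so we may assume that $D$ is an idempotent algebra. Let $B$ be a minimal subuniverse on which the restricted relations satisfy the composition hypothesis for some $q$. Every $R_B$ is subdirect and linked. If $B$ is absorption-free, Fact A.1 gives $R_B=B^2$ for all $R$, and $\Gamma$ is trivial.

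Otherwise take a proper 3-absorbing $C\subset B$. Whenever some $C+R_B^{\pm1}$ is proper, replace $C$ by it. This can happen fewer than $q$ times. Afterwards every value has a neighbor in $C$ along every relation, in both directions.

Given $a,b\in C$ and a sequence of $3q$ relations, we can now find three walks from $a$ to $b$ along it, the $i$th of which leaves $C$ only in the interior of the $i$th third. Applying the absorbing operation gives a walk inside $C$. This contradicts the minimality of $B$. □

For a single relation, Theorem 3.5 is contained in the theorems of Hell and Nešetřil (1990) and Barto, Kozik, and Niven (2009). Those theorems do not cover the generalized flawless models, in which each relation may have many loops.

### 3.2 Limits of the Hypotheses

The converses in Theorem 3.5 are needed. On $D=\mathbb F_2^2$, let $L_b=\{(x,y):x_2+y_1=b\}$ for $b\in\mathbb F_2$. Any two of these relations compose to $D\times D$, yet all instances are linear systems. The instances also fail to be 3-consistent, because two constraints can share their second variable. The consistency-inducing conditions of Gao and Culberson should thus be read as applying to $\mathcal L$ together with its converses.

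The Taylor hypothesis is needed in both Theorems 3.1 and 3.2. The language of 3-coloring has $\tau=2$, but requires a linear level of consistency at every constant density. The two 5-ary Boolean relations "at most two ones" and "at most two zeros" have full binary projections, but a common marginal would need both $\mu(1)\le2/5$ and $\mu(1)\ge3/5$.

## 4. Conclusions and Future Directions

Above a constant density, consistency enforcement refutes random instances of a non-trivial tractable language at essentially the same level as SoS. For the design of binary models, exponential resolution complexity at all constant densities certifies that the language is NP-complete. This is a worst-case statement. At large constant densities, random instances of every non-trivial binary model have constant-degree SoS refutations (Chan et al., 2026).

Our comparison does not cover densities below $K$. In particular, it does not exclude a bounded range of densities in which a tractable binary model is hard for resolution. It would be interesting to remove the logarithmic factors, and to know whether the two measures are comparable on every instance of a Taylor language.

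## Appendix A: Proofs of the Theorems

### A.1 Preliminaries and Known Results

Let $\Gamma$ be Taylor, and let $e$ be a retraction of $\Gamma$ onto its core $A\subseteq D$. It is standard that the relations $R_A$ are preserved by an *idempotent* weak near-unanimity operation. Applying $e$ takes consistent families to consistent families and $j$-full sets to $j$-full sets. We may therefore assume that $D=A$, and regard $D$ as an idempotent algebra. Idempotence gives $\mathrm{Sg}(B^j)=\mathrm{Sg}(B)^j$, where $\mathrm{Sg}$ denotes the generated subuniverse. So a $j$-full set generates a $j$-full subuniverse.

All algebras below are finite and idempotent, and have a weak near-unanimity term. Subuniverses are nonempty.

A subuniverse $C$ of $B$ is *$r$-absorbing* if some $r$-ary term returns a value in $C$ whenever at most one argument lies outside $C$. A 2-absorbing subuniverse is also 3-absorbing. We call $B$ *absorption-free* if it has no proper 3-absorbing subuniverse. This property passes to quotients, by taking preimages. It also passes to products, because the projections and nonempty fibers of a 3-absorbing subuniverse are 3-absorbing.

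For a binary relation $S$, write $C+S=\{b:(a,b)\in S\text{ for some }a\in C\}$. If $S\le B^2$ is subdirect and $C$ is 3-absorbing, then so is $C+S$. A subdirect binary relation is *linked* if it is connected as a bipartite graph.

**Fact A.1** (Barto & Kozik, 2012, as sharpened by Zhuk, 2021; see also Brady, 2022). *If $B$ and $B'$ are absorption-free and $S\le B\times B'$ is subdirect and linked, then $S=B\times B'$.*

**Fact A.2** (Barto et al., 2021). *Every algebra has a reduct, still with a weak near-unanimity term, that has a term $c$ of arity at least two with the following property. If $C$ is a 2-absorbing subuniverse of a subalgebra $B$ of the reduct, then $c$ returns a value in $C$ whenever all its arguments lie in $B$ and at least one lies in $C$.*

Here the reduct is a minimal Taylor algebra and $c$ is a cyclic term. Subalgebras of minimal Taylor algebras are minimal Taylor, and their 2-absorbing subuniverses are strongly projective.

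Call an algebra *linear* if its universe is $\mathbb F_p^r$ and the relation $x_1-x_2=x_3-x_4$ is invariant. A product of linear algebras is abelian, and a finite abelian Taylor algebra has a Mal'tsev term (Hobby & McKenzie, 1988). That term is additive, so it equals $x-y+z$. Hence *the subuniverses of such a product are cosets*.

Zhuk (2024) defines relations $C<_TB$ between subuniverses $C\subsetneq B$ of an algebra $A$. We use four of his types $T$: binary absorbing, central, linear, and PC. Call $B$ *reachable* if a chain of such steps leads from $A$ down to $B$. We need only the following properties.

**Fact A.3** (Zhuk, 2024, Sections 2.2 and 2.3).

1. *Every reachable $B$ with $|B|>1$ has some $C<_TB$.*
2. *For the binary absorbing type, $C$ is 2-absorbing in $B$. For the central type, it is 3-absorbing.*
3. *For the linear and PC types, $C$ is the intersection of $B$ with a class of a congruence $\sigma$ of $A$. Every nonempty intersection of $B$ with a $\sigma$-class then has the same type. For the linear type, $B/\sigma$ is a subalgebra of a linear subalgebra of $A/\sigma$.*
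4. *Let $S\le A^s$ be subdirect, with $s\ge3$, and let $C_i<_{T_i}B_i$ with each $B_i$ reachable. Suppose that $S$ misses $C_1\times\dots\times C_s$, but meets every product obtained by enlarging one $C_i$ to $B_i$. Then the types $T_i$ are all binary absorbing or all linear.*

Two combinatorial results complete the list.

**Fact A.4** (Feder & Vardi, 1998; Dalmau, Kolaitis, & Vardi, 2002). *Let $W\ge k$. An instance has a $W$-consistent family over $C$ if and only if every instance of treewidth less than $W$ that maps homomorphically to it has a solution with values in $C$.*

**Fact A.5** (Kocurek & Manohar, 2025, Theorem 1.3). *Fix a prime $p$ and $j\ge3$. There is a constant $K$ such that, for $j\le\ell\le N$, every set of at least $KN(N/\ell)^{j/2-1}\log N$ vectors in $\mathbb F_p^N$, each with $j$ nonzero entries, has a linearly dependent subset of size at most $K\ell\log N$.*

### A.2 Proof of Theorem 3.1

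Call a consistent family *closed* if each $\mathcal F_U$ is a subuniverse. Unions of consistent families are consistent, and so is the family $(\mathrm{Sg}(\mathcal F_U))_U$. Thus the largest $W$-consistent family over a subuniverse is closed. If no family exists, we take the largest one to consist of empty sets. We write $\mathcal F_x$ and $\mathcal F_{xy}$ for the unary and binary relations of a family.

**Lemma A.6.** *Let $\mathcal F$ be a closed $W$-consistent family over $B$ on $Y$, where $W\ge k+2$ and $|Y|\ge2$. Let $C$ be 3-absorbing in $B$. If $\mathcal F_{xy}$ meets $C^2$ for all distinct $x,y\in Y$, then $Y$ carries a $(W-2)$-consistent family over $C$.*

*Proof.* We apply Fact A.4. Let $T$ have a tree decomposition with bags of size at most $W-2$, and a homomorphism $h$ to the instance induced on $Y$. Given variables $u,v$ of $T$, add both to every bag. Choose a member of $\mathcal F_{\{h(u),h(v)\}}$ with values in $C$, and extend it from bag to bag using $\mathcal F$. This gives a solution of $T$ over $B$ that puts $u$ and $v$ in $C$.

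We now argue as Baker and Pixley (1975) do. Suppose that any $s\ge2$ variables can be put in $C$ by some solution. Given $s+1$ variables, take three solutions, each of which handles all of them but one, with three different exceptions. The absorbing operation combines these into a solution that handles all $s+1$. By induction, $T$ has a solution over $C$. □

**Lemma A.7.** *Let $B$ be absorption-free and $j\ge2$. Let $P$ be a proper subuniverse of $B^j$ whose projections onto $j-1$ coordinates are all full. Then there are a congruence $\theta\ne B^2$ of $B$ and a map $\varphi$ such that*
$$a_1/\theta=\varphi(a_2,\dots,a_j)\quad\text{for all }a\in P.$$
*If $j\ge3$, then $B/\theta$ can be identified with a subset of $\mathbb F_p^r$, for a prime $p\le|B|$, so that $\varphi(a_2,\dots,a_j)=\sum_{i\ge2}\lambda_i(a_i)$ for some maps $\lambda_i:B\to\mathbb F_p^r$.*

*Proof.* By Fact A.1, $P\le B\times B^{j-1}$ is not linked. Its connected components define a congruence of $B$ other than $B^2$. Enlarge it to a maximal such congruence $\theta$. Then $Q=B/\theta$ is simple and absorption-free, and $P$ defines a surjective homomorphism $\varphi:B^{j-1}\to Q$.

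Let $j\ge3$. The map $\varphi$ depends on each argument, since otherwise some projection of $P$ onto $j-1$ coordinates would not be full. Write it as $\varphi(a,b)$ with $a\in B$ and $b\in B^{j-2}$. Let $S\le Q^{N\times N}$ consist of all arrays $(\varphi(a_u,b_v))_{u,v\le N}$.

Every binary projection of $S$ is full. For entries in different rows and columns, this is the surjectivity of $\varphi$. For entries in the same row or column, the projection is reflexive and larger than equality. It is therefore linked, because $Q$ is simple, and full by Fact A.1.

On the other hand, $|S|\le|B|^{(j-1)N}$, so for large $N$ some array $z$ lies outside $S$. Choose a minimal set of entries on which $z$ agrees with no member of $S$. It has at least three entries. Since $Q$ is simple and absorption-free, parts 1–3 of Fact A.3 show that its singletons all have linear type or all have PC type. Part 4, applied to the chosen entries, excludes PC. So $Q$ is linear.

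Finally, the set of $((a,a'),(b,b'))$ satisfying
$$\varphi(a,b)-\varphi(a',b)=\varphi(a,b')-\varphi(a',b')$$
is a subuniverse of $B^2\times B^{2(j-2)}$. It contains every element with $a=a'$ or $b=b'$, so it is subdirect and linked. By Fact A.1 it is full. The same reasoning applies with any argument of $\varphi$ in the role of $a$. The effect of changing one argument is thus independent of the others, and $\varphi$ is a sum of unary maps. □

We treat both parts of the theorem together. In part 1, put $m_0=n^{\tau/2}$ and $W_0=2k$. In part 2, put $m_0=n(n/\ell)^{\tau/2-1}\log n$ and $W_0=\lceil K_0\ell\log n\rceil$, where $K_0$ is large in terms of $k$ and $d$. In both parts $m_0\ge n$. The theorem is the case $B=D$, $\gamma=1$ of the following statement.

**Lemma A.8.** *For every subuniverse $B$ and every $\gamma\in(0,1]$, there is a constant $K$ such that if $m\ge Km_0$, then w.h.p. no set of at least $\gamma n$ variables carries a $(W_0+2|B|)$-consistent family over $B$.*

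*Proof.* We use induction on $|B|$. Put
$$W=W_0+2|B|,\qquad\beta=\gamma/4,\qquad\delta=\beta/2^d.$$
A *batch* is a sequence of $\lceil K'm_0\rceil$ random constraints, where $K'$ is a sufficiently large constant. By induction, a batch w.h.p. has the following property.

**(I)** No set of at least $\delta n$ variables carries a $(W-2)$-consistent family over a proper subuniverse of $B$.

Grouping variables by their domains shows that (I) implies:

**(I′)** In any closed $(W-2)$-consistent family over $B$, fewer than $\beta n$ variables have $\mathcal F_x\ne B$.

Both properties persist when constraints are added.

Suppose first that $B$ is not 1-full, as witnessed by a relation $R$. This includes the base case $|B|=1$, because $\Gamma$ is non-trivial. By a union bound over at most $2^n$ sets, w.h.p. every set of at least $\beta n$ variables contains the scope of an $R$-constraint. Some variable in that scope has $\mathcal F_x\ne B$. Together with (I′), this shows that a closed family has fewer than $2\beta n$ variables, as required. From now on, $B$ is 1-full.

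*Step 1: finding implications.* We shall choose a nonempty collection $\mathcal C$ of nonempty proper subsets of $B$. Given a batch and a set $X$ of variables, let $\mathcal F$ be its largest $W$-consistent family over $B$ on $X$. For $C\in\mathcal C$, call a pair $(x,y)$ of distinct variables of $X$ a *$C$-arc* if $C+\mathcal F_{xy}$ is contained in a member of $\mathcal C$. We choose $\mathcal C$ so that a batch w.h.p. satisfies:

**(II)** For every $X$, every $C\in\mathcal C$, and every $Y\subseteq X$ with $|Y|\ge2\beta n$, there is a $C$-arc inside $Y$.

If $\mathcal F$ is empty, every pair is an arc. So assume that it is nonempty.

*Case 1: $B$ is not absorption-free.* Let $\mathcal C$ consist of its proper 3-absorbing subuniverses. By (I′), at least $\beta n$ variables of $Y$ have domain $B$. By (I) and Lemma A.6, two of them satisfy $\mathcal F_{xy}\cap C^2=\emptyset$. Then $C+\mathcal F_{xy}$ is 3-absorbing and disjoint from $C$, so it belongs to $\mathcal C$. This proves (II).

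*Case 2: $B$ is absorption-free.* Let $j$ be least such that $B$ is not $j$-full. Then $2\le j\le\tau$. Apply Lemma A.7 to a proper $j$-ary projection of some $R_B$, which we take to be on the first $j$ coordinates. Let $\mathcal C$ consist of one $\theta$-class $C$.

Call distinct $x,x'\in Y$ *tied* if they occur in a set of at most $W_0/k$ constraints, with scopes inside $Y$, all of whose solutions over $B$ give them $\theta$-related values. A tied pair has $\mathcal F_{xx'}\subseteq\theta$ for every $X\supseteq Y$, and so is a $C$-arc. It suffices to show that a fixed $Y$ has no tied pair with probability at most $3^{-n}$.

A random constraint has relation $R$ and scope inside $Y$ with probability at least a constant $\eta>0$, independent of $K'$. Except with probability $e^{-\eta K'n/8}$, the batch contains at least $2M$ such constraints, where $M=\lfloor\eta K'm_0/4\rfloor$. Call the first $j$ variables of such a constraint its *head*, and the last $j-1$ of these its *tail*. The heads are independent uniform $j$-tuples of distinct variables of $Y$. We use the estimate
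$$\Pr\{\mathrm{Bin}(M,3/4)<M/4\}\le e^{-M/2}.\tag{A.1}$$

*Suppose that we are in part 1, or that $j=2$.* Then $m_0^2\ge n^j$. Two heads with the same tail and different first variables give a tied pair.

Let $L\le n^{j-1}$ be the number of possible tails, and put $z=\min(M,L)/4$. Until $z$ distinct tails have appeared, each head supplies a new one with probability at least $3/4$. By (A.1), the first $M$ heads supply at least $z$ tails, except with probability $e^{-M/2}$. Each of the next $M$ heads then creates a tied pair with one of the first $M$ with probability at least $z/(2L)$. They all fail with probability at most
$$\exp\big(-\min(M^2/L,M)/8\big).$$
For large $K'$, the total failure probability is below $3^{-n}$.

*Suppose that we are in part 2 and $j\ge3$.* Associate with $(x_1,\dots,x_j)$ the vector $\sum_i e_{x_i,i}\in\mathbb F_p^{jn}$. Since $j\le\tau$, Fact A.5 gives $M_0=O(m_0)$ and $h=O(\ell\log n)$ such that any $M_0$ distinct vectors of this form have a dependent subset of size at most $h$. We choose $K_0$ so that $W_0\ge2kh$, and $K'$ so that $M\ge4M_0$.

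Reveal the heads in order. Call a $j$-tuple *spanned* if its vector is a linear combination of the vectors of at most $h$ heads already revealed. Put $\lambda_1(a)=-(a/\theta)$. Any solution $f$ over $B$ of those constraints satisfies $\sum_i\lambda_i(f(x_i))=0$ on each of their heads. By linearity, it satisfies the same equation on the spanned tuple. Hence two spanned tuples that differ only in their first entry give a tied pair.

As long as there is no tied pair, the fraction of tuples that are spanned is therefore at most $1/(|Y|-j+1)\le1/4$. The heads that are not spanned on arrival are distinct and have no dependent subset of size at most $h$. So there are fewer than $M_0\le M/4$ of them. By (A.1), the probability that the first $M$ heads produce no tied pair is at most $e^{-M/2}$. This completes the proof of (II).

*Step 2: the implications expand.* Take $N=\lceil32/\delta^3\rceil$ independent batches. We claim that w.h.p.:

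**(III)** For every $X$ with $|X|\ge\gamma n$, every $C\in\mathcal C$, and all disjoint $Y,Y'\subseteq X$ of size at least $\delta n$, some batch has a $C$-arc from $Y$ to $Y'$.

Fix $X,C,Y,Y'$, and put $s=\lceil\delta n/4\rceil$. If a batch satisfies (II), greedy selection finds $s$ pairwise disjoint $C$-arcs in $X$.

The distribution of the digraph of $C$-arcs is invariant under permutations of $X$. Condition on its containing $s$ disjoint arcs, and choose a sequence of $s$ disjoint arcs uniformly. The result is a uniformly random sequence of $s$ disjoint ordered pairs from $X$. Given the earlier pairs, each lies in $Y\times Y'$ with probability at least $\delta^2/4$.

Thus the probability that a batch has $s$ disjoint arcs, but none from $Y$ to $Y'$, is at most $e^{-\delta^3n/16}$. The probability that this happens in all $N$ batches is at most $e^{-2n}$. There are at most $2^d4^n$ choices of $X,C,Y,Y'$, and w.h.p. all batches satisfy (II). This proves (III).

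*Step 3: the contradiction.* Assume (I′) and (III). Suppose that a set $X$ with $|X|\ge4\beta n$ carries a $W$-consistent family over $B$ for the union of the batches, and let $\mathcal F$ be the largest one. It is contained in the largest family of each batch, so every $C$-arc of a batch is a $C$-arc for $\mathcal F$.

Fix $C_0\in\mathcal C$. For each $x\in X$ with $\mathcal F_x=B$, let $E(x)$ be the set of $(y,C)\in X\times\mathcal C$ such that
$$f(x)\in C_0\ \Longrightarrow\ f(y)\in C\qquad\text{for all }f\in\mathcal F_{\{x,y\}}.$$
Let $V(x)$ be the set of variables occurring in $E(x)$. Clearly $x\in V(x)$. By 3-consistency, if $(y,C)\in E(x)$ and $(y,y')$ is a $C$-arc, then $y'\in V(x)$.

Choose $a\in C_0$. The sets $\{f|_U:f\in\mathcal F_{U\cup\{x\}},\ f(x)=a\}$ form a $(W-1)$-consistent family, which is closed by idempotence. Every variable of $V(x)$ has a proper domain in this family. So $|V(x)|<\beta n$ by (I′).

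Also by (I′), the sets $V(x)$ cover more than $3\beta n$ variables. Some union $Z$ of them therefore satisfies $\beta n\le|Z|<2\beta n$. In the corresponding sets $E(x)$, one $C\in\mathcal C$ is paired with a set $Y\subseteq Z$ of at least $\delta n$ variables. No $C$-arc leads from $Y$ to $X\setminus Z$, contrary to (III). The lemma follows with $K=N(K'+1)$. □

### A.3 Proof of Theorem 3.2

Passing to a reduct keeps invariant relations invariant, so we may assume that $A$ has the term $c$ of Fact A.2.

Build a tree of reachable subuniverses with root $A$. At each node $B$ with $|B|>1$, fix some $C<_TB$. If $T$ is linear, with congruence $\sigma$, the children of $B$ are all its nonempty intersections with $\sigma$-classes. Otherwise its only child is $C$. The leaves are singletons. Let $\mu$ be the distribution obtained by walking down from the root and choosing a child uniformly at each step. It does not depend on $R$.

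A *state* is a tuple $(B_1,\dots,B_k)$ of nodes. It is *feasible* if $R$ meets $B_1\times\dots\times B_k$. A *move at $i$* replaces a non-leaf $B_i$ by a child, chosen uniformly among those that keep the state feasible.

**Lemma A.9.** *From a feasible state, a move is possible at every coordinate that is not at a leaf.*

*Proof.* At a linear node the children partition the parent, so there is nothing to prove. Suppose that the node at $i$ has a single child, and that passing to it makes the state infeasible. Starting from this infeasible state, replace nodes at other coordinates by their parents for as long as infeasibility can be preserved.

Let $J$ be the set of coordinates that are now not at the root. For $u\in J$, let $C_u$ be the current node and $B_u$ its parent. The relation $\mathrm{pr}_JR$ misses $\prod_{u\in J}C_u$. It meets every product in which one $C_u$ is enlarged to $B_u$. For $u\ne i$ this is the stopping rule, and for $u=i$ it follows from the feasibility of the original state.

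Since the binary projections of $R$ are full, $|J|\ge3$. The type at $i$ is not linear, so Fact A.3(4) shows that all the types are binary absorbing. Take tuples $r,r'\in\mathrm{pr}_JR$ witnessing the enlargements at two different coordinates. At every $u\in J$, both have their entry in $B_u$, and at least one has it in $C_u$. Fact A.2 gives $c(r,r',\dots,r')\in\prod_{u\in J}C_u$, a contradiction. □

**Lemma A.10.** *From a feasible state, moves at two different coordinates give the same distribution in either order.*

*Proof.* Let the coordinates be $i$ and $u$. Suppose that the node at $i$ has a single child. By Lemma A.9, passing to that child does not change which children at $u$ are feasible, and the claim follows. The same holds with $i$ and $u$ exchanged.

If both nodes are linear, the feasible pairs of children form a subuniverse $H$ of $B_i/\sigma_i\times B_u/\sigma_u$. By Fact A.3(3), $H$ is a coset in a product of two abelian groups. Its nonempty fibers over either coordinate therefore have equal sizes. Both orders produce the uniform distribution on $H$. □

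**Proof of Theorem 3.2.** Start at $(A,\dots,A)$ and make moves until every coordinate is at a leaf. By Lemma A.9, this produces a random tuple of $R$.

Its distribution does not depend on the rule, possibly adaptive, that chooses the coordinates. We prove this for every feasible starting state, by induction on $\sum_i|B_i|$. Two rules with the same first move agree by the induction hypothesis. If they begin at different coordinates $i$ and $u$, the induction hypothesis lets us assume that their second moves are at $u$ and $i$ respectively. Lemma A.10 and the induction hypothesis then show that they agree.

Now let $\mathrm{pr}_JR=A^J$, and use a rule that completes the coordinates in $J$ first. While the other coordinates remain at the root, every state is feasible. The coordinates in $J$ therefore perform independent uniform walks down the tree, and their joint distribution is $\mu^J$. □

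## References

Achlioptas, D., Kirousis, L., Kranakis, E., Krizanc, D., Molloy, M., & Stamatiou, Y. (1997). Random constraint satisfaction: A more accurate picture. *CP*.

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.*, 74.

Atserias, A., & Ochremiak, J. (2019). Proof complexity meets algebra. *ACM Trans. Comput. Log.*, 20.

Baker, K., & Pixley, A. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143.

Barto, L., Brady, Z., Bulatov, A., Kozik, M., & Zhuk, D. (2021). Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. arXiv:2104.11808.

Barto, L., & Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.*, 8.

Barto, L., Kozik, M., & Niven, T. (2009). The CSP dichotomy holds for digraphs with no sources and no sinks. *SIAM J. Comput.*, 38.

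Beame, P., Culberson, J., Mitchell, D., & Moore, C. (2005). The resolution complexity of random graph $k$-colorability. *Discrete Appl. Math.*, 153.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow: Resolution made simple. *J. ACM*, 48.

Brady, Z. (2022). Notes on CSPs and polymorphisms. arXiv:2210.07383.

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. *FOCS*.

Chan, S. O., d'Orsi, T., & Xu, J. (2026). Strongly refuting random CSP without literals. arXiv:2604.27336.

Chan, S. O., & Molloy, M. (2013). A dichotomy theorem for the resolution complexity of random constraint satisfaction problems. *SIAM J. Comput.*, 42.

Chan, S. O., & Ng, H. T. (2025). How random CSPs fool hierarchies: II. *STOC*.

Conneryd, J., Ghannane, Y., & Pang, S. (2026). Lower bounds for CSP hierarchies through ideal reduction. *SODA*.

Dalmau, V., Kolaitis, P., & Vardi, M. (2002). Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*.

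Feder, T., & Vardi, M. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 28.

Gao, Y., & Culberson, J. (2007). Consistency and random constraint satisfaction models. *J. Artif. Intell. Res.*, 28.

Gent, I., MacIntyre, E., Prosser, P., Smith, B., & Walsh, T. (2001). Random constraint satisfaction: Flaws and structure. *Constraints*, 6.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 259.

Hell, P., & Nešetřil, J. (1990). On the complexity of $H$-coloring. *J. Combin. Theory Ser. B*, 48.

Hobby, D., & McKenzie, R. (1988). *The Structure of Finite Algebras*. AMS.

Kocurek, N., & Manohar, P. (2025). Spectral refutations of semirandom $k$-LIN over larger fields. arXiv:2508.18185.

Kothari, P., Mori, R., O'Donnell, R., & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

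Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*.

Thapper, J., & Živný, S. (2018). The limits of SDP relaxations for general-valued CSPs. *ACM Trans. Comput. Theory*, 10.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *J. ACM*, 67.

Zhuk, D. (2021). Strong subalgebras and the constraint satisfaction problem. *J. Mult.-Valued Logic Soft Comput.*, 36.

Zhuk, D. (2024). A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080.
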